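\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\MINMAX}{\textsc{CG Min-Max Dissatisfaction}}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\succc}{succ}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dfc}{def}

\title{Sharp Complexity Thresholds for Minimizing Maximum Dissatisfaction under a Common Preference Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide $n$ indivisible items among $k$ agents who share one preference order, given by a directed acyclic graph. An agent is dissatisfied with every item that cannot be reached from its bundle, and the largest number of such items is to be minimized. Chiarelli et al.\ proved that this problem is polynomially solvable for $k=2$ and \NP-hard for every $k\ge3$. We strengthen their dichotomy to a classification of approximability. Fix $k\ge3$ and consider graphs of height at most $h$ and in-degree at most $\Delta$, where $h,\Delta\ge2$. If $k\le1+\Delta+\dots+\Delta^{h-1}$, then approximation within $n^{1-\varepsilon}$ is \NP-hard for every $\varepsilon>0$. Otherwise there is a constant-factor approximation, but no approximation scheme unless $\PP=\NP$. For the case where $k$ is part of the input, we answer two questions of the same authors. The problem is \NP-complete on graphs of width three, whereas width two is known to be tractable. On out-forests, it is polynomially solvable for height at most three and \NP-complete for height four. The proofs use Kneser graphs, numerical matching, weighted perfect matching, and a greedy algorithm.
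\end{abstract}

\section{Introduction}

Most models for the fair division of indivisible items ask the agents to attach a number to every item (see~\cite{survey} for a survey). Agents often find it easier to compare items, and they may be unable to compare some pairs at all. Their preferences then form a partial order, and one needs a way to evaluate a bundle from this order alone.

Chiarelli et al.~\cite{individual} proposed the following measure. The items are the vertices of a directed acyclic \emph{preference graph}, whose arcs point from better items to worse ones. An agent \emph{dominates} all items that can be reached from its bundle, and its \emph{dissatisfaction} is the number of remaining items. We deal with the setting of~\cite{minmax}, where $k$ agents share one preference graph on $n$ vertices and the dissatisfaction of the worst-off agent is to be minimized. This problem is called {\MINMAX}.

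\medskip
The main result of~\cite{minmax} is a dichotomy in the number of agents. Two agents can be handled in linear time. For each fixed $k\ge3$ the problem is \NP-complete, already on graphs of height two and in-degree at most two, where the \emph{height} is the number of vertices on a longest directed path. The same paper gives polynomial-time algorithms for graphs of width at most two, for collections of out-stars, and, if $k$ is constant, for out-forests. It does not address approximation, and it leaves open the complexity on graphs of bounded width and on out-forests when $k$ is part of the input.

Two related objectives are better understood. The total dissatisfaction can be minimized in linear time on every orientation of a forest, for any number of agents~\cite{minsum}. Furthermore, the number of dominated items is a monotone submodular function of the bundle, so the smallest such number can be maximized within a constant factor (see Krause et al.~\cite{krause} and Boehmer~\cite{boehmer}). We will see that neither statement carries over to the maximum dissatisfaction, unless $\PP=\NP$.

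\subsection{Our contribution}

In Section~\ref{sec:general}, we refine the dichotomy of~\cite{minmax} to a trichotomy. Fix the number $k$ of agents, a bound $h$ on the height and a bound $\Delta$ on the in-degree, and let $N=1+\Delta+\dots+\Delta^{h-1}$. The problem is known to be polynomially solvable if $k\le2$, $h=1$, or $\Delta=1$. In all other cases, Theorem~\ref{th:trichotomy} shows the following.
\begin{enumerate}[(1)]
\item If $k\le N$, then it is \NP-hard to approximate the optimum within $n^{1-\varepsilon}$, for every $\varepsilon>0$.
\item If $k>N$, then the optimum can be approximated within a constant factor, but there is no polynomial-time approximation scheme (PTAS) unless $\PP=\NP$.
\end{enumerate}
The exponent in~(1) is best possible, since every allocation is within a factor $n$ of the optimum. For three agents, (1) applies to the very class of graphs for which \NP-hardness was shown in~\cite{minmax}. For each fixed $k\ge 3$, it applies to height two and in-degree $k-1$, and also to in-degree two and height $\lceil\log_2(k+1)\rceil$.

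For our remaining results, $k$ is part of the input. We prove that the problem is \NP-complete on graphs of width three, even if all degrees are at most three (Theorem~\ref{th:width}). This answers the question on bounded width, and shows that the algorithm for width two cannot be extended unless $\PP=\NP$.

In Section~\ref{sec:forests}, we answer the question on out-forests and determine the height at which hardness sets in. Collections of out-stars are the out-forests of height at most two. We give a polynomial-time algorithm for height at most three (Theorem~\ref{th:three}) and prove \NP-completeness for height four (Theorem~\ref{th:four}).

\section{Preliminaries}\label{sec:prelim}

Our notation is that of~\cite{minmax}. Let $G=(V,A)$ be a directed acyclic graph with $n$ vertices. We write $\succc[v]$ for the set of vertices reachable from $v$, and $\pred[v]$ for the set of vertices from which $v$ is reachable. Both sets contain $v$. An \emph{antichain} is a set of vertices none of which is reachable from another, and the \emph{width} of $G$ is the largest size of an antichain. The \emph{degree} of a vertex is the sum of its in-degree and its out-degree.

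An \emph{out-forest} is a directed acyclic graph with all in-degrees at most one, and an \emph{out-tree} is an out-forest with exactly one source. The sources of an out-forest are its \emph{roots}. Its sinks, including isolated vertices, are its \emph{leaves}, and all vertices other than leaves are \emph{inner}. Reversing the arcs of an out-tree gives an \emph{in-tree}, whose root is its only sink.

\medskip
Let $K=\{1,\dots,k\}$ be the set of agents. An \emph{allocation} $\pi$ gives each agent $i$ a bundle $\pi(i)\subseteq V$, where the bundles are pairwise disjoint and need not cover $V$. Agent $i$ \emph{dominates} the vertices in $\bigcup_{v\in\pi(i)}\succc[v]$. Their number is the \emph{satisfaction} $s_\pi(i)$, and $\delta_\pi(i)=n-s_\pi(i)$ is the \emph{dissatisfaction}.

\medskip
\noindent{\MINMAX}\par\smallskip
\noindent\begin{tabularx}{\textwidth}{@{}lX}
\textbf{Input:} & A directed acyclic graph $G$, a number $k$ of agents, and an integer $d$.\\
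\textbf{Question:} & Does some allocation $\pi$ satisfy $\max_{i\in K}\delta_\pi(i)\le d$?
\end{tabularx}
\medskip

The problem clearly belongs to \NP. Statements on approximation refer to the value $\opt=\min_\pi\max_i\delta_\pi(i)$. We will use the following two algorithms.

\begin{theorem}[{\cite[Theorems 4 and 8]{minmax}}]\label{th:known}
{\MINMAX} can be solved in polynomial time for $k=2$ on all graphs, and for every constant $k$ on out-forests.
\end{theorem}

For exact results it is easier to work with the threshold $S=n-d$. We call $(G,k,S)$ \emph{feasible} if some allocation gives each of $k$ agents satisfaction at least $S$. This holds trivially if $k=0$ or $S\le0$. The \emph{weight} of a vertex is $w(v)=|\succc[v]|$, and $w(U)=\sum_{v\in U}w(v)$ for $U\subseteq V$. The next lemma isolates a counting argument from the hardness proof in~\cite{minmax}.

\begin{lemma}\label{lem:tight}
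If $s_\pi(i)\ge S$ for all $i\in K$, then $w(V)\ge kS$. If in addition $w(V)=kS$, then every vertex is allocated, every bundle has weight $S$, and $\succc[u]\cap\succc[v]=\emptyset$ for all distinct $u,v$ in the same bundle.
\end{lemma}

\begin{proof}
We have $S\le s_\pi(i)\le w(\pi(i))$ for each $i$, and $\sum_iw(\pi(i))\le w(V)$. If $w(V)=kS$, then all these inequalities are tight, which gives the three conclusions.
\end{proof}

\begin{lemma}\label{lem:source}
Let $k\ge1$ and let $v$ be a source of $G$ with $w(v)\ge S$. Then $(G,k,S)$ is feasible if and only if $(G-v,k-1,S)$ is feasible.
\end{lemma}

\begin{proof}
A bundle that avoids $v$ dominates the same vertices in $G$ and in $G-v$. From a solution for $G$, remove the agent holding $v$, or any agent if $v$ is unallocated. To a solution for $G-v$, add an agent with bundle $\{v\}$.
\end{proof}

\section{General results for {\MINMAX}}\label{sec:general}

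We begin with a fixed number of agents. In a graph of height at most $h$ and in-degree at most $\Delta$, each set $\pred[v]$ has size at most
\[
N(h,\Delta)=1+\Delta+\dots+\Delta^{h-1}.
\]
Hence a vertex can be dominated by all agents only if $k\le N(h,\Delta)$. This condition turns out to decide whether the problem can be approximated.

\begin{theorem}\label{th:trichotomy}
Fix positive integers $k$, $h$ and $\Delta$, and let $N=N(h,\Delta)$. Consider {\MINMAX} with $k$ agents on graphs of height at most $h$ and in-degree at most $\Delta$.
\begin{enumerate}[(i)]
\item If $k\le2$, $h=1$, or $\Delta=1$, then the problem is solvable in polynomial time.
\item If $h,\Delta\ge2$ and $3\le k\le N$, then for every $\varepsilon\in(0,1/2)$ it is \NP-hard to distinguish $\opt\le n^{\varepsilon}$ from $\opt\ge n^{1-\varepsilon}$. Consequently, for every $\varepsilon>0$, it is \NP-hard to approximate $\opt$ within $n^{1-\varepsilon}$.
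\item If $h,\Delta\ge2$ and $k>N$, then every allocation is within a factor $k/(k-N)$ of the optimum, but there is no PTAS unless $\PP=\NP$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A single agent takes all items. If $h=1$ or $\Delta=1$, then the graph is an out-forest. So the claim follows from Theorem~\ref{th:known}.

\medskip
(ii) As in~\cite{minmax,minsum}, we use sinks to force their predecessors into different bundles. Here each of these sinks will have exactly $k-1$ proper predecessors. It then causes no dissatisfaction in a yes-instance and can be replicated many times. To respect the bound on the in-degree, we color with sets of agents instead of single agents.

For $p\ge1$, a \emph{Kneser $p$-coloring} of an undirected graph $H$ assigns to each vertex a $p$-subset of a fixed $(2p+1)$-set, such that adjacent vertices get disjoint subsets. In other words, it is a homomorphism to the Kneser graph on these subsets. That graph has no loops. It is not bipartite, since the sets $\{jp+1,\dots,jp+p\}$, taken modulo $2p+1$ for $j=0,\dots,2p$, form a closed walk of odd length. Hell and Ne\v set\v ril~\cite{hell} proved that, for every fixed loopless non-bipartite graph $F$, it is \NP-complete to decide whether a given graph has a homomorphism to $F$. Thus Kneser $p$-colorability is \NP-complete for every fixed $p$.

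Let $N'=N(h-1,\Delta)$, so that $N=1+\Delta N'$. Call an in-tree \emph{admissible} if it has height at most $h-1$ and in-degree at most $\Delta$. There are admissible in-trees of all sizes $1,\dots,N'$, as one sees by deleting sources from the complete one. Put
\[
p=\min\{N',\lfloor(k-1)/2\rfloor\}\ge1\qquad\text{and}\qquad r=k-1-2p\ge0.
\]
Let $H$ be an instance of Kneser $p$-colorability, which we may assume to be nonempty and free of isolated vertices. Take a set $Z$ of $r$ new vertices and, for each $u\in V(H)$, a set $C_u$ of $p$ new vertices. We call these $c=r+p|V(H)|$ vertices the \emph{core}. For every edge $uv$ of $H$ we also take $M$ new sinks, where $M$ is chosen below. The arcs depend on the value of $p$.

\smallskip
\noindent\textbf{Case 1.} \emph{$p=N'$.} Turn each $C_u$ into an admissible in-tree with root $\rho_u$. Since $k\le N$, we have $r\le(\Delta-2)N'$, so we can turn $Z$ into at most $\Delta-2$ disjoint admissible in-trees. Each sink of the edge $uv$ receives arcs from $\rho_u$, from $\rho_v$, and from the roots of the in-trees on $Z$.

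\smallskip
\noindent\textbf{Case 2.} \emph{$p<N'$.} Now $r\le1$ and $p+r\le N'$. Turn each set $C_u\cup Z$ into an admissible in-tree with root $\rho_u\in C_u$, in which the vertex of $Z$, if there is one, is a source. Each sink of the edge $uv$ receives arcs from $\rho_u$ and $\rho_v$.

\smallskip
In both cases the resulting graph is acyclic and has height at most $h$ and in-degree at most $\Delta$. Every sink $y$ of the edge $uv$ satisfies
\begin{equation}\label{eq:pred}
\pred[y]=\{y\}\cup C_u\cup C_v\cup Z,\qquad|\pred[y]|=k.
\end{equation}

Suppose that $H$ has a Kneser $p$-coloring. Give the vertices of $Z$ to $r$ different agents, and identify the other $2p+1$ agents with the ground set of the coloring. Give one vertex of $C_u$ to each agent in the subset assigned to $u$. For each edge $uv$, exactly one agent holds no vertex of $C_u\cup C_v\cup Z$, and this agent receives all $M$ sinks of $uv$. Every agent now dominates all vertices outside the core, so $\opt\le c$.

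Conversely, suppose that $\opt<M/k$. In an optimal allocation, the dissatisfactions add up to less than $M$. Hence each edge $uv$ has a sink that is dominated by all $k$ agents. By~\eqref{eq:pred}, the vertices of $C_u\cup C_v\cup Z$ are allocated to pairwise different agents. It follows that $Z$ is held by $r$ agents, that each $C_u$ is held by $p$ of the other $2p+1$ agents, and that these $p$-sets form a Kneser $p$-coloring of $H$.

Finally, let $q=k(c+|E(H)|)$ and $M=q^{\lceil1/\varepsilon\rceil}$. The graph has $n=c+M|E(H)|$ vertices and can be built in polynomial time. From $n\ge M$ we get $c\le q\le n^\varepsilon$. From $n\le Mq/k$ we get $M/k\ge n/q\ge n^{1-\varepsilon}$. This proves the first claim of~(ii). The second follows by applying the first with a parameter smaller than $\varepsilon/2$.

\medskip
(iii) Each vertex is dominated by at most $N$ agents. So in every allocation the dissatisfactions add up to at least $(k-N)n$, and $\opt\ge(k-N)n/k$. As no dissatisfaction exceeds $n$, the first claim follows.

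For the second claim, we apply the construction of~\cite[Theorem~5]{minmax} to a gap version of coloring. For every $k\ge3$ there is $\gamma>0$ such that it is \NP-hard to distinguish $k$-colorable graphs $H$ from those in which every assignment of $k$ colors leaves at least $\gamma|E(H)|$ edges monochromatic (see~\cite{petrank} and \cite[Theorem~4 and Remark~2]{gs}). We may assume that $H$ has no isolated vertices. Replace each edge $uv$ by a sink with in-neighbors $u$ and $v$, and let $G$ consist of $k$ disjoint copies of the result. Then $G$ has height two and in-degree at most two. Put
\[
D=(k-1)|V(H)|+(k-3)|E(H)|\le3k|E(H)|.
\]
A proper $k$-coloring yields an allocation of one copy in which each sink and its two in-neighbors go to three different agents. Its total dissatisfaction is $D$. Using the $k$ cyclic shifts of the agents on the $k$ copies, we obtain $\opt\le D$.

In the other case, take an optimal allocation in which all vertices are allocated. It defines an assignment of colors to $V(H)$ in each copy. A source is missed by $k-1$ agents, a sink by at least $k-3$, and the sink of a monochromatic edge by at least $k-2$. So each of the $k$ copies contributes at least $D+\gamma|E(H)|$ to the total dissatisfaction. Therefore $\opt\ge(1+\gamma/(3k))D$, and a PTAS would distinguish the two cases.
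\end{proof}

From now on, $k$ is part of the input. We turn to graphs of bounded width. In a graph consisting of three paths, an agent chooses one number from each of three intervals, and its satisfaction is their sum. To encode a hard problem, we have to remove prescribed numbers from these intervals. We do so by lengthening the paths and linking them cyclically, in such a way that each new vertex has exactly one possible partner.

\begin{theorem}\label{th:width}
If $k$ is part of the input, then {\MINMAX} is \NP-complete on graphs of width three. This holds even if all in-degrees are at most two and all degrees are at most three.
\end{theorem}

\begin{proof}
Hulett, Will and Woeginger~\cite{hww} proved that the following problem is strongly \NP-complete. Given $3m$ distinct positive integers, divided into three classes of size $m$, can they be grouped into triples $(a,b,t)$, with entries from the first, second and third class respectively, such that $a+b=t$? Let $B$ exceed the largest input number by one, and replace each $t$ in the third class by $B-t$. We obtain three \emph{sets} $X_0,X_1,X_2\subseteq\{1,\dots,B\}$ of size $m$, which are to be split into $m$ triples of sum $B$ with one number from each set. We may assume that $B$ is polynomially bounded in $m$ and that the $3m$ numbers add up to $mB$.

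Throughout the proof, the index $r$ is taken modulo $3$. Let
\[
L=2B+2,\qquad S=2L+2,\qquad Y_r=\{x+B+2\colon x\in X_r\}.
\]
Then $Y_r\subseteq\{1,\dots,L\}$ and $m<L$. Since $S=B+3(B+2)$, the numbers in $Y_0,Y_1,Y_2$ add up to $mS$, and the question is whether they can be split into triples of sum $S$ with one number from each set.

For $j=1,\dots,L-m$, let $f_{r,j}$ be the $j$-th largest element of $\{1,\dots,L\}\setminus Y_{r+2}$, and put
\[
\beta_r(j)=1+|\{y\in Y_{r+2}\colon y>f_{r,j}\}|.
\]
The function $\beta_r$ is nondecreasing, with values between $1$ and $m+1\le L$. Counting the elements of $\{1,\dots,L\}$ that exceed $f_{r,j}$ gives
\begin{equation}\label{eq:beta}
L-f_{r,j}=(j-1)+(\beta_r(j)-1).
\end{equation}

The graph $G$ contains three disjoint paths $P_0,P_1,P_2$. The path $P_r$ has vertices $v_{r,1},\dots,v_{r,2L-m}$ and arcs $(v_{r,i+1},v_{r,i})$. We call $v_{r,i}$ \emph{lower} if $i\le L$, and \emph{upper} otherwise. We add the arc
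\[
(v_{r,L+j},\,v_{r+1,\beta_r(j)})\qquad\text{whenever $j=1$ or $\beta_r(j)>\beta_r(j-1)$.}
\]
Every arc decreases the second index, so $G$ is acyclic. The added arcs form a matching, which gives the degree bounds. The graph is covered by three paths and has the three sinks $v_{r,1}$, so its width is three. We take $k=3(L-m)+m$ agents and the threshold $S$.

A lower vertex $v_{r,i}$ has weight $i$. The upper vertex $v_{r,L+j}$ reaches $L+j$ vertices of $P_r$, exactly $\beta_r(j)$ vertices of $P_{r+1}$, and no vertex of $P_{r+2}$. By~\eqref{eq:beta},
\[
w(v_{r,L+j})=L+j+\beta_r(j)=S-f_{r,j}.
\]
Define the \emph{partner} of $v_{r,L+j}$ to be the lower vertex of weight $f_{r,j}$ on $P_{r+2}$. The upper vertices and their partners form $3(L-m)$ disjoint pairs. Each pair has weight $S$ and dominates exactly $S$ vertices. The unpaired vertices are the $v_{r,y}$ with $y\in Y_r$, and their total weight is $mS$. Hence $w(V)=kS$.

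If the required triples exist, we give each pair to one agent, and we give the vertices $v_{0,y_0},v_{1,y_1},v_{2,y_2}$ of each triple $(y_0,y_1,y_2)$ to one of the other $m$ agents. Every agent then has satisfaction $S$.

Conversely, let $\pi$ give every agent satisfaction at least $S$. By Lemma~\ref{lem:tight}, all vertices are allocated, each bundle has weight $S$, and no two vertices of a bundle reach the same sink. Consider the bundle containing an upper vertex $v_{r,L+j}$. This vertex reaches the sinks of $P_r$ and $P_{r+1}$. The only vertices that reach neither of them are the lower vertices of $P_{r+2}$, and the bundle contains at most one of those. Since its weight is $S$, the bundle consists of $v_{r,L+j}$ and its partner. Thus the $3m$ unpaired vertices are shared by the remaining $m$ agents. Each of these agents holds at most one vertex of each path, and hence exactly one. Their bundles are the required triples of sum $S$.
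\end{proof}

\section{Polynomially solvable and hard cases on out-forests}\label{sec:forests}

In this section, $G$ is an out-forest with $\ell$ leaves and $S\ge1$. In an out-forest, the vertices of an antichain have pairwise disjoint sets $\succc[v]$. So the satisfaction obtained from an antichain equals its weight. We define the \emph{deficit} of an allocation $\pi$ as
\[
\dfc(\pi)=\sum_{i\in K}\max\{S-s_\pi(i),0\}.
\]

The algorithm for out-stars in~\cite{minmax} allocates the roots first and then uses the leaves to balance the agents. Our first lemma shows that the leaves can play this role at any height, provided that there are enough of them. An \emph{inner allocation} is one that allocates only inner vertices.

\begin{lemma}\label{lem:leaves}
Let $G$ be an out-forest of height at most $h$ with $\ell\ge(h-1)S$. Then $(G,k,S)$ is feasible if and only if some inner allocation $\pi$ has $\dfc(\pi)\le\ell$. Such an allocation can be extended to a solution in polynomial time.
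\end{lemma}

\begin{proof}
Removing a leaf from a bundle increases the deficit by at most one. This proves necessity.

For sufficiency, let $g_i=\max\{S-s_\pi(i),0\}$. We have to give each agent $i$ a set of $g_i$ leaves that it does not yet dominate, with these sets pairwise disjoint. This is a bipartite matching problem. By Hall's theorem, it suffices to show that for every nonempty set $J$ of agents with $g_i>0$, at least $\sum_{i\in J}g_i$ leaves are undominated by some agent in $J$.

A leaf is dominated by at most $h-1$ agents. So if $|J|\ge h$, then all $\ell\ge\dfc(\pi)$ leaves qualify. If $|J|\le h-1$, pick any $j\in J$. This agent dominates $S-g_j$ vertices, so the number of leaves that it does not dominate is at least
\[
\ell-S+g_j\ge(h-2)S+g_j\ge\sum_{i\in J}g_i.\qedhere
\]
\end{proof}

For height three, heavy vertices guarantee many leaves. We will need the following bound with its exact constant.

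\begin{lemma}\label{lem:count}
Let $G$ be an out-forest of height at most three, let $x\ge2$ be an integer, and let $U_x=\{v\in V\colon w(v)\ge x\}$. Then
\[
\ell\ge\frac{x-1}{2x+1}\,w(U_x).
\]
In particular, $w(V)\le6\ell$.
\end{lemma}

\begin{proof}
It suffices to treat a single out-tree whose root lies in $U_x$. Let $a$ be the total weight of the children of the root that lie in $U_x$, and let $b$ be the total weight of its other children. All grandchildren of the root are leaves, so $w(U_x)=1+2a+b$. The subtree of a child of weight $y$ contains $\max\{y-1,1\}$ leaves. This number is at least $y/2$, and it is at least $y(x-1)/x$ if $y\ge x$. Therefore
\[
\ell\ge\frac{x-1}{x}\,a+\frac b2.
\]
Write $\alpha=(x-1)/(2x+1)<1/2$. If $a>0$, then $a\ge x$ and $\alpha(1+2a)\le\alpha(2+1/x)a=a(x-1)/x$. Adding $\alpha b\le b/2$ proves the bound. If $a=0$, then $b\ge x-1$ and $\alpha(1+b)\le bx/(2x+1)\le b/2$, which again proves the bound.

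The set $U_2$ consists of all inner vertices, so $w(V)=w(U_2)+\ell\le6\ell$.
\end{proof}

We call an inner vertex $v$ \emph{big} if $3w(v)\ge S$, and \emph{small} otherwise. The big vertices can be allocated optimally by means of matchings.

\begin{lemma}\label{lem:big}
Let $G$ be an out-forest of height at most three in which every root has weight less than $S$. Among the allocations that use only big vertices, one of minimum deficit can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $Q$ be the set of big vertices. A root has at most two big children, so each tree contains at most three vertices of $Q$. An antichain of three big vertices gives satisfaction at least $S$. Hence we may restrict ourselves to allocations whose bundles are antichains of size at most three.

We try all values of the number $t$ of agents with three vertices and of the number $q$ of vertices held by the other agents, subject to $0\le t\le k$, $0\le q\le2(k-t)$ and $3t+q\le|Q|$. If $t\le2$, we also try all choices of the $t$ disjoint antichains of size three, and let $P$ be the rest of $Q$. If $t\ge3$, we let $P=Q$. This gives polynomially many choices.

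For each choice, we build an undirected graph on $P\cup D\cup R$. Here $D$ consists of $2(k-t)-q$ dummy vertices of weight zero, and $R$ consists of $|P|-q$ further vertices. Two vertices $u,v\in P\cup D$ are joined by an edge of cost $\max\{S-w(u)-w(v),0\}$, unless one is the parent of the other in $G$. Each vertex of $R$ is joined to each vertex of $P$ at cost zero. We compute a perfect matching of minimum cost~\cite{edmonds}, and discard the choice if there is none.

A perfect matching has exactly $k-t$ edges inside $P\cup D$. Without the dummies, these edges define $k-t$ bundles whose total deficit is the cost of the matching. If $t\le2$, the other $t$ bundles are already chosen. If $t\ge3$, we take $3t$ of the $|Q|-q$ vertices matched to $R$, list them tree by tree, and deal them out cyclically to $t$ agents. Two vertices given to the same agent are at least three places apart in the list, so they lie in different trees. In both cases, these $t$ agents contribute nothing to the deficit.

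Thus each computed matching yields an allocation whose deficit equals its cost. Conversely, an allocation of minimum deficit with bundles as above yields, for the corresponding choice, a perfect matching whose cost equals this deficit. So the best allocation found is optimal.
\end{proof}

We add the small vertices greedily, heaviest first. This order and the threshold of one third are familiar from Graham's analysis of scheduling~\cite{graham}, where they lead to an approximation guarantee. Here they lead to an exact algorithm: as soon as a small vertex fails to fit, there are enough leaves to complete the allocation.

\begin{theorem}\label{th:three}
{\MINMAX} can be solved in polynomial time on out-forests of height at most three, even if $k$ is part of the input.
\end{theorem}

\begin{proof}
We decide whether $(G,k,S)$ is feasible. By applying Lemma~\ref{lem:source} repeatedly, we either run out of agents and accept, or we reach an instance in which every root has weight less than $S$. If $w(V)<kS$, we reject by Lemma~\ref{lem:tight}. If $k\le11$, we use Theorem~\ref{th:known}. Otherwise $k\ge12$, and Lemma~\ref{lem:count} gives $\ell\ge kS/6\ge2S$. By Lemma~\ref{lem:leaves}, it remains to decide whether some inner allocation has deficit at most $\ell$.

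We start from the allocation $\pi_0$ of Lemma~\ref{lem:big} and process the small vertices in order of nonincreasing weight. Let $v$ be the current vertex. Call an agent \emph{eligible} if it does not hold the parent of $v$, so that at most one agent is not eligible.
\begin{itemize}
\item If some eligible agent has satisfaction at most $S-w(v)$, give $v$ to such an agent and continue.
\item Otherwise, give $v$ to any eligible agent and stop.
\end{itemize}
Since $v$ is inner and the height is at most three, $v$ has no proper predecessor other than its parent. Its proper successors are lighter than $v$ and are thus still unallocated. So in each step the satisfaction of the recipient grows by exactly $w(v)$.

Let $\pi$ be the resulting inner allocation. We accept if and only if $\dfc(\pi)\le\ell$. To see that this is correct, we distinguish two cases.

\medskip
\noindent\textbf{Case 1.} \emph{The second rule is never applied.}
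Let $W$ be the total weight of the small vertices. Each step lowers the deficit by exactly $w(v)$, so $\dfc(\pi)=\dfc(\pi_0)-W$. Let $\pi'$ be any inner allocation. Removing its small vertices increases the deficit by at most $W$ and leaves an allocation of big vertices. Hence $\dfc(\pi')+W\ge\dfc(\pi_0)$. Thus $\pi$ has minimum deficit among all inner allocations, and the answer is correct.

\medskip
\noindent\textbf{Case 2.} \emph{The second rule is applied to a vertex $v$.}
We show that $\dfc(\pi)\le\ell$. Let $x=w(v)\ge2$ and write $S=3x+e$. Since $v$ is small, $e\ge1$. Let $i_1$ be the recipient of $v$. Let $i_0$ be the agent that is not eligible, or any agent other than $i_1$ if all are eligible.

Just before $v$ is allocated, every eligible agent has satisfaction at least $S-x+1=2x+1+e$. Agent $i_0$ has satisfaction at least $x+1$, because it is eligible or holds the parent of $v$. After the step, $i_1$ contributes nothing to the deficit. Therefore
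\begin{equation}\label{eq:deficit}
\dfc(\pi)\le(k-2)(x-1)+(S-x-1)=k(x-1)+e+1.
\end{equation}
All vertices allocated by $\pi$ have weight at least $x$, so
\begin{align*}
w(U_x)\ge\sum_{i\in K}s_\pi(i)&\ge(k-1)(2x+1+e)+(x+1)+x\\
&=k(2x+1)+(k-1)e.
\end{align*}
Since $(x-1)/(2x+1)\ge1/5$ and $k\ge12$, Lemma~\ref{lem:count} yields
\[
\ell\ge k(x-1)+\frac{(k-1)e}{5}\ge k(x-1)+2e.
\]
Together with~\eqref{eq:deficit} and $e\ge1$, this gives $\dfc(\pi)\le\ell$.

\medskip
All steps take polynomial time, and trying $S=1,\dots,n$ solves the optimization version.
\end{proof}

With one more level, the leaves no longer suffice. We can then add trees that use up more leaves than they supply.

\begin{theorem}\label{th:four}
If $k$ is part of the input, then {\MINMAX} is \NP-complete on out-forests of height four.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}, which is strongly \NP-complete~\cite{gj}. Given positive integers $a_1,\dots,a_{3m}\le B$ with sum $mB$, this problem asks for a partition into $m$ triples of sum $B$. Note that $B\ge3$. Let $S=10B$ and $k=31m$, and let $G$ be the disjoint union of
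\begin{itemize}
\item an out-star with $3B+a_i$ vertices, for each $i=1,\dots,3m$;
\item $10m$ \emph{brooms}, each consisting of a directed path on three \emph{handle} vertices whose last vertex has $7B-1$ leaves as children;
\item $(10B-17)m$ isolated vertices.
\end{itemize}
This out-forest has height four and size polynomial in $m$ and $B$. The handle vertices of a broom have weights $7B$, $7B+1$ and $7B+2$, so a broom has total weight $28B+2$. The $i$-th star has total weight $2(3B+a_i)-1$. Hence
\[
w(V)=(20B-3)m+10m(28B+2)+(10B-17)m=310mB=kS.
\]

Suppose that $(G,k,S)$ is feasible. By Lemma~\ref{lem:tight}, a solution allocates all vertices and each bundle has weight $10B$. Handle vertices have weight at least $7B$, and star roots have weight more than $3B$. So the $30m$ handle vertices lie in $30m$ different bundles, none of which contains a star root. The $3m$ star roots therefore lie in the other $m$ bundles. Each of these contains at most three star roots, and hence exactly three. The corresponding three numbers $a_i$ add up to at most $B$. As the sum of all $a_i$ is $mB$, every such triple has sum $B$.

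Conversely, suppose that the partition exists. Give the three star roots of each triple to one agent, and give one handle vertex to each of the other $30m$ agents. This allocation $\pi$ uses exactly the inner vertices, and each bundle is an antichain of weight at most $S$. Thus $\dfc(\pi)=kS-(w(V)-\ell)=\ell$. Since $\ell\ge10(7B-1)\ge3S$, Lemma~\ref{lem:leaves} shows that $(G,k,S)$ is feasible.
\end{proof}

For a single out-tree, the threshold moves up by one level.

\begin{corollary}
If $k$ is part of the input, then {\MINMAX} is polynomially solvable on out-trees of height at most four and \NP-complete on out-trees of height five.
\end{corollary}

\begin{proof}
If $S>n$, the instance is infeasible. Otherwise Lemma~\ref{lem:source} allows us to delete the root, and Theorem~\ref{th:three} applies. For hardness, take the instance of Theorem~\ref{th:four} and add one agent and a new vertex with arcs to all roots. The new vertex has weight at least $S$, so feasibility is unchanged by Lemma~\ref{lem:source}.
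\end{proof}

\section{Conclusions}\label{sec:conc}

For a fixed number of agents, we have classified the approximability of {\MINMAX} under all bounds on height and in-degree. For an arbitrary number of agents, the step from polynomial solvability to \NP-completeness occurs between width two and width three, and on out-forests between height three and height four.

\medskip
A further question from~\cite{minmax}, the complexity on disjoint unions of directed paths, is not settled here, even for three paths. For a fixed number of paths and $k\le n$, there are only polynomially many instances of each size up to isomorphism. By Mahaney's theorem on sparse sets~\cite{mahaney}, this case cannot be \NP-complete unless $\PP=\NP$. In this sense, the arcs between the three paths in the proof of Theorem~\ref{th:width} are indispensable.

Theorems~\ref{th:width} and~\ref{th:four} concern exact solutions. It would be interesting to know whether graphs of bounded width or out-forests admit a PTAS when $k$ is part of the input. We also leave open the best approximation factor in part~(iii) of Theorem~\ref{th:trichotomy}.

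\begin{thebibliography}{10}

\bibitem{boehmer}
K.~Boehmer.
\newblock Submodular max-min allocation under identical valuations.
\newblock arXiv:2604.12417, 2026.

\bibitem{survey}
S.~Bouveret, Y.~Chevaleyre, and N.~Maudet.
\newblock Fair allocation of indivisible goods.
\newblock In {\em Handbook of Computational Social Choice}, chapter~12. Cambridge University Press, 2016.

\bibitem{minmax}
N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v{c}, P.~Mur\v{s}i\v{c}, and U.~Pferschy.
\newblock Minimizing maximum dissatisfaction in the allocation of indivisible items under a common preference graph.
\newblock arXiv:2312.01804, 2023.

\bibitem{minsum}
N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v{c}, P.~Mur\v{s}i\v{c}, and U.~Pferschy.
\newblock Allocation of indivisible items with a common preference graph: Minimizing total dissatisfaction.
\newblock arXiv:2402.00921, 2024.

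\bibitem{individual}
N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v{c}, P.~Mur\v{s}i\v{c}, U.~Pferschy, and N.~Piva\v{c}.
\newblock Allocation of indivisible items with individual preference graphs.
\newblock {\em Discrete Applied Mathematics}, 334:45--62, 2023.

\bibitem{edmonds}
J.~Edmonds.
\newblock Maximum matching and a polyhedron with $0,1$-vertices.
\newblock {\em Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem{gj}
M.R. Garey and D.S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W.H. Freeman, 1979.

\bibitem{graham}
R.L. Graham.
\newblock Bounds on multiprocessing timing anomalies.
\newblock {\em SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

\bibitem{gs}
V.~Guruswami and A.K. Sinop.
\newblock Improved inapproximability results for maximum $k$-colorable subgraph.
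\newblock arXiv:0910.2271, 2009.

\bibitem{hell}
P.~Hell and J.~Ne\v{s}et\v{r}il.
\newblock On the complexity of $H$-coloring.
\newblock {\em Journal of Combinatorial Theory, Series B}, 48(1):92--110, 1990.

\bibitem{hww}
H.~Hulett, T.G. Will, and G.J. Woeginger.
\newblock Multigraph realizations of degree sequences: Maximization is easy, minimization is hard.
\newblock {\em Operations Research Letters}, 36(5):594--596, 2008.

\bibitem{krause}
A.~Krause, R.~Rajagopal, A.~Gupta, and C.~Guestrin.
\newblock Simultaneous placement and scheduling of sensors.
\newblock In {\em Proceedings of the International Conference on Information Processing in Sensor Networks (IPSN'09)}, pages 181--192, 2009.

\bibitem{mahaney}
S.R. Mahaney.
\newblock Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis.
\newblock {\em Journal of Computer and System Sciences}, 25(2):130--143, 1982.

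\bibitem{petrank}
E.~Petrank.
\newblock The hardness of approximation: Gap location.
\newblock {\em Computational Complexity}, 4:133--157, 1994.

\end{thebibliography}

\end{document}
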